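# The rate function of the Ising perceptron beneath its concave hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that $\alpha N$ random patterns are stored by about $e^{Ns}$ Ising weight vectors is examined as $N\to\infty$. Obuchi and Kabashima argued that for $\alpha>\alpha_{\rm GD}\approx1.245$ the exponent of this probability is not concave in $s$, so that the moments of the number of solutions determine only its hull. We ask what the exponent is where it differs from the hull. An explicit max–min of the replica symmetric potential is shown to bound it from above for all $\alpha$ and $s$. The bound is proved to be exact for all $s$ when $\alpha$ exceeds an absolute constant, and on an interval $0\le s\le s_0(\alpha)$ for every $\alpha>\alpha_{\rm GD}$. In these ranges the hidden part of the rate function is given by subdominant saddle points, which the replica method discards. Their replica number diverges as $s\to0$, where the rate function has a square-root cusp.

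## 1. Introduction

Rare samples of a disordered system are usually studied through the generating function
$$\phi(n)=\liminf_{N\to\infty}\frac1N\log \mathbb E Z^n ,$$
where $Z$ is the partition function. If the entropy $N^{-1}\log Z$ takes the value $s$ with probability $e^{NR(s)}$, the Legendre transform of $\phi$ returns the smallest concave function above the *rate function* $R$. For mean-field spin glasses, this relation underlies both replica calculations and rigorous results on upper deviations [2–5]. Where $R$ lies below its hull, however, even exact knowledge of $\phi(n)$ for all real $n$ does not determine it.

Obuchi and Kabashima [1] met this situation in the Ising perceptron. Above the perfect-learning ratio $\alpha_{\rm GD}$ [6, 7], their $\phi(n)$ has a corner at some $n>1$. They inferred that $R$ fails to be concave on an interval beginning at $s=0$, and noted that their formalism yields only the hull there. The same interval appears as a gap in the spectrum of cell sizes of Weigt and Engel [8].

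Typical samples of this model are now well understood. The Krauth–Mézard capacity [9] has been established [10–12], a formula for the free energy at positive temperature has been obtained [13], and typical solutions are known to be isolated [14]. The typical entropy in the teacher–student setting is also known [7]. To our knowledge, the missing part of the rate function has not been calculated, even heuristically.

Mean-field models with inequivalent ensembles suggest an answer: there, subdominant stationary points of the free energy describe the non-concave part of the entropy [15]. It is not evident that this applies to replicas, since a subdominant saddle point at non-integer $n$ corresponds to no term of any moment. We prove that it does apply, at all sufficiently large $\alpha$, and near $s=0$ at every $\alpha>\alpha_{\rm GD}$. The proof does not pass through $\phi(n)$.

Section 2 defines the model. Section 3 presents an upper and a lower bound, and section 4 states the results. Section 5 shows that the bounds match, and section 6 is a summary. The bounds and some one-dimensional estimates are derived in the appendices.

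## 2. Model definition

Let $M=\lfloor\alpha N\rfloor$, let $X$ be an $M\times N$ matrix of independent standard Gaussian entries, and put $G=X/\sqrt N$. With the random labels absorbed into the rows, the number of weights that store the patterns is
$$Z=\#\{S\in\{\pm1\}^N:\ (GS)_\mu\ge0\ \text{ for all }\mu\}.$$
Thus $\mathbb EZ=2^{N-M}$, and we write $R_0=(1-\alpha)\log2$.

Throughout, $g$ is a standard Gaussian variable, $\Phi$ is its distribution function, and $\lambda=\Phi'/\Phi$. The entropy of a spin with mean $m$ is denoted by $H(m)$. It satisfies
$$(1-m^2)\log2\le H(m)\le\sqrt{1-m^2}\,\log 2. \tag{1}$$
For a vector, $H(m)=\sum_iH(m_i)$. We abbreviate
$$\rho=n-1,\qquad \epsilon=1-q,\qquad L=\log(4/\epsilon).$$

## 3. Formalism

### 3.1. The RS potential

For $n\ge1$, $0\le q<1$ and $r\ge0$, the replica symmetric (RS) potential of [1] is
$$\phi_{\rm RS}(n,q,r)=-\frac{n\rho}2qr-\frac n2r+\log\mathbb E(2\cosh\sqrt r g)^n+\alpha\log\mathbb E\,\Phi\big(\sqrt{q/\epsilon}\,g\big)^n .$$
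From now on, $R$ denotes the explicit function
$$\boxed{\,R(s)=\sup_{0\le q<1}\ \inf_{n\ge1,\ r\ge0}\ \{\phi_{\rm RS}(n,q,r)-ns\}.\,} \tag{2}$$
Moving the infimum over $n$ outside the supremum would produce a concave function, as in the usual procedure.

Let $\langle\cdot\rangle$ denote the average over $h\sim N(0,r)$ reweighted by $\cosh^nh$, and over $y\sim N(0,q/\epsilon)$ reweighted by $\Phi(y)^n$. Inside such averages, $m=\tanh h$ and $\lambda=\lambda(y)$.

The law of $|h|$ increases with $r$ in likelihood ratio. Hence $\langle m^2\rangle=q$ has a unique solution $r=r(n,q)$. It minimizes $\phi_{\rm RS}$, because $\partial_r\phi_{\rm RS}=\frac12n\rho(\langle m^2\rangle-q)$. Except in appendix A, $r$ has this value from now on. Define $u$, $I$ and $D$ by
$$u(n,q)=\phi_{\rm RS}-R_0=I-\alpha D,\qquad D=-\log\Big(2\,\mathbb E\,\Phi\big(\sqrt{q/\epsilon}\,g\big)^n\Big).$$

Gaussian integration by parts gives $\langle hm\rangle=r(\epsilon+nq)$. With $b=\langle\lambda^2\rangle/\epsilon$, it also gives the partial derivatives
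$$u_q=\frac{n\rho}2(\alpha b-r),\qquad u_n=\langle H(m)\rangle+\frac{r\epsilon}2+\alpha\langle\log\Phi(y)\rangle . \tag{3}$$
These are continuous on $[1,\infty)\times[0,1)$. Both $I$ and $D$ vanish at $n=1$ and increase with $n$, and $D$ is concave in $n$. In this notation,
$$R(s)=R_0-s+U(s),\qquad U(s)=\sup_q\inf_{n\ge1}f(n,q),\qquad f=u-\rho s .$$

The function $u_n(1,q)$ is the teacher–student entropy at overlap $q$. Accordingly we define
$$\alpha_{\rm GD}=\inf\{\alpha:\ u_n(1,q)<0\text{ for all }q\in[0,1)\}.$$
Its numerical value, $1.245\ldots$ in [1], is not used. Taking $q=0$ shows that $\alpha_{\rm GD}\ge1$. It is finite by (1) and (3), since at $n=1$ we have $\epsilon\le e^{-r/2}$ and $-\langle\log\Phi\rangle\ge c\sqrt\epsilon$ for some $c>0$.

### 3.2. The RS potential as a bound on probabilities

**Proposition 1.** *For all $\alpha>0$ and $s>0$,*
$$\limsup_{N\to\infty}\frac1N\log\mathbb P(Z\ge e^{Ns})\le R(s).$$

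The lower bound involves two scalar processes, defined for $n>1$ and $0<q<1$.

* **Weights.** Let $h_\tau=\tau+B_\tau$ for $0\le\tau\le r$, where $B$ is a Brownian motion, and reweight its law by $\cosh^\rho h_r$. Put $m_\tau=\mathbb E[\tanh h_r\mid h_\tau]$.
* **Patterns.** Let $z^0$ have the law of $|g|$, and let $W_t$, $q^2\le t\le q$, be a Brownian motion started from $qz^0$. Reweight the joint law by $\Phi(y)^\rho$, where $y=W_q/\sqrt\epsilon$. Put $\hat m_t=\mathbb E[\lambda(y)\mid W_t]/\sqrt\epsilon$.

Expectations involving these processes refer to the reweighted laws. Under them, $|h_r|$ and $y$ are distributed as $|h|$ and $y$ under $\langle\cdot\rangle$. The processes $m_\tau$ and $\hat m_t$ are martingales, and $m_0=q$.

A *saddle point* is a pair $n>1$, $0<q<1$ with $u_q=0$, that is, $r=\alpha b$. At a saddle point, the recursion
$$t_0=q^2,\quad\tau_0=0,\qquad \tau_j=\alpha\,\mathbb E\hat m_{t_{j-1}}^2,\qquad t_j=\mathbb Em_{\tau_j}^2 \tag{4}$$
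produces strictly increasing sequences, bounded by $r$ and $q$ respectively. We call the saddle point *accessible* if $t_j\to q$. In that case $\tau_j\to r$ as well.

**Proposition 2.** *Let $(n,q)$ be an accessible saddle point, and let $s=u_n(n,q)$. For all $\delta>0$ and $\sigma>H(q)$,*
$$\liminf_{N\to\infty}\frac1N\log\mathbb E\big[Z\min(Z,e^{N\sigma});\ Z\ge e^{N(s-\delta)}\big]\ \ge\ R_0+f(n,q)+s .$$

Proposition 1 is derived in appendix A. We bound $\log Z$ by the Thouless–Anderson–Palmer (TAP) entropy of the perceptron [16], using the many-replica idea of Subag and of Chen, Panchenko and Subag [17]. We then apply Gordon's inequality [18] to exponential moments, a device used for perceptrons by Stojnic [19].

Proposition 2 is derived in appendix B. It uses Bolthausen's iterative conditioning [20], which Ding and Sun [10] applied to typical samples of this model. Here the iteration is forced along an exponentially unlikely trajectory.

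## 4. Theoretical results

### 4.1. The rate function

**Theorem 1.** *There are an absolute constant $\alpha_0$ and, for each $\alpha>\alpha_{\rm GD}$, a number $s_0(\alpha)>0$ with the following property. Suppose that either*

*(i) $\alpha\ge\alpha_0$ and $0\le s\le\log2$, or*

*(ii) $\alpha>\alpha_{\rm GD}$ and $0\le s\le s_0(\alpha)$.*

*Then*
$$\lim_{\delta\downarrow0}\ \liminf_{N\to\infty}\frac1N\log\mathbb P\Big(\Big|\frac1N\log Z-s\Big|\le\delta\Big)=R(s),$$
*and the same holds with $\limsup$. If moreover $0<s<\log 2$, there is a saddle point at which*
$$s=\partial_n\phi_{\rm RS},\qquad R(s)=\phi_{\rm RS}-n\,\partial_n\phi_{\rm RS}. \tag{5}$$
*It can be chosen so that $q\to1$ and $n\to\infty$ as $s\to0$.*

### 4.2. Departure from the hull

**Theorem 2.** *For every $\alpha>\alpha_{\rm GD}$,*
$$R(s)=(1-\alpha)\log2-(1+o(1))\,\alpha\sqrt{8s/\pi}\qquad(s\downarrow0).$$

Three consequences follow.

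First, the transform $\inf_{n>0}\{\phi(n)-ns\}$ is concave and, by Theorem 1, lies above $R$ on $[0,s_0]$. It is therefore at least $R_0-O(s)$, which exceeds $R(s)$ for all small $s>0$. Theorem 1 thus gives information that the exponents of the moments do not contain.

Second, for such $s$ the saddle point in (5) satisfies $\phi_{\rm RS}<\phi(n)$, since otherwise $R(s)$ would be at least the transform. It is therefore a subdominant solution. The usual ordering is also reversed: the smallest deviations correspond to diverging replica numbers.

Third, the expected number of label sequences realized by about $e^{Ns}$ weights has exponent $R(s)+\alpha\log2$. This tends to $\log2$ as $s\to0$. On average, the gap of [8] therefore contains exponentially many cells near its end $s=0$.

## 5. Matching of the two bounds

We assume $\alpha\ge1$. The letters $c,C$ denote positive absolute constants.

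### 5.1. Estimates on the potential

The following lemma is proved in appendix C. Put $b_0=\mathbb E\hat m_{q^2}^2$, so that $b_0\le b$.

**Lemma 1.** *Let $n\ge3$ and $0<q<1$.*

*(a) We have $q/(\epsilon+nq)\le r\le L/n$ and $I\le n\epsilon(L+1)/2$.*

*(b) We have $b_0\ge c/(n^2\sqrt{\epsilon\log n})$. If $\epsilon\ge n^{-10}$, then also*
$$b\le \frac{C\log n}{n^2q^2\sqrt\epsilon},\qquad \langle\lambda'^2\rangle\le C\langle\lambda^2\rangle\log n .$$

*(c) If $n$ is large, $q\ge(\log n)^{-3}$ and $\epsilon\ge n^{-10}$, then $1-m^2=\epsilon(1+O(n^{-1/3}))$ outside an event of $\langle\cdot\rangle$-probability at most $e^{-n^{1/4}}$.*

*(d) We have $D\ge c\sqrt\epsilon$. If $n\to\infty$ and $\epsilon\log n\to0$, then $D\sim2\sqrt{\epsilon\log n/\pi}$.*

If $u_q\le0$, then (3), (a) and (b) give $nL\ge c\alpha/\sqrt{\epsilon\log n}$. Hence, for $n\ge3$,
$$u_q\le0\quad\Longrightarrow\quad n\ge c\,\alpha^{2/3}\epsilon^{-1/4}. \tag{6}$$

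### 5.2. Accessibility

**Lemma 2.** *There is an absolute constant $n_0>3$ such that every saddle point with $n\ge n_0$ is accessible.*

*Proof.* By (6), $\epsilon\ge cn^{-4}$, and so $r\le C\log n/n$. We use the Brascamp–Lieb inequality [21]: under a density $e^{-F}$ on $\mathbb R$ with $F''\ge1/v$, every smooth function $a$ satisfies $\operatorname{Var}a\le v\,\mathbb Ea'^2$.

Since $\Phi$ is log-concave, this applies to $W_q$ given $W_{t_j}$, with $v=q-t_j$. By Lemma 1(b),
$$r-\tau_{j+1}\le\frac{\alpha\langle\lambda'^2\rangle}{\epsilon^2}(q-t_j)\le\frac{C\log^2n}{n\epsilon}(q-t_j).$$
Suppose that for some $j$
$$q-t_j\le\epsilon(\log n)^{-3}. \tag{7}$$
Then $n(r-\tau_{j+1})\le1/2$. The inequality therefore applies to $h_r$ given $h_{\tau_{j+1}}$, with $v=2(r-\tau_{j+1})$, and gives
$$q-t_{j+1}\le2\epsilon(r-\tau_{j+1})\le(q-t_j)/2 .$$
It thus suffices to verify (7) once.

If $q\le(\log n)^{-3}$, then (7) holds at $j=0$, because $q-t_0=q\epsilon$.

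Otherwise, Lemma 1(b) gives $\tau_1/r=b_0/b\ge c(\log n)^{-8}$. We estimate $\tanh h_r$ by $\sqrt q\operatorname{sign}h_{\tau_1}$. Outside the exceptional event of Lemma 1(c),
$$(|\tanh h_r|-\sqrt q)^2\le\epsilon n^{-1/2},\qquad h_r^2\ge q/2 .$$
Given $h_r$, the variable $h_{\tau_1}$ is Gaussian with mean $\tau_1h_r/r$ and variance at most $\tau_1$. Its sign is thus wrong with probability at most $\exp(-q\tau_1/4r^2)\le e^{-\sqrt n}$. Since $q-t_1$ is the least mean square error of any estimator based on $h_{\tau_1}$, we obtain $q-t_1\le2\epsilon n^{-1/2}$. This implies (7). ∎

### 5.3. The vicinity of $q=1$: proof of Theorem 2

Fix $\alpha>\alpha_{\rm GD}$, let $\epsilon\to0$, and put $n_*=(\epsilon L)^{-1/2}$. By (3) and Lemma 1, uniformly in the indicated ranges,
$$I_n\sim\epsilon L/4\quad(n\ge\epsilon^{-1/5}),\qquad D\sim\sqrt{2\epsilon L/\pi}\quad(n_*/L\le n\le\epsilon^{-1/2}). \tag{8}$$

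Lemma 1(a) gives $I=o(\sqrt\epsilon)$ for $n\le n_*/L$, and $I\le(\frac12+o(1))\sqrt{\epsilon L}$ for $n\le n_*$. For $n\ge n_*$, concavity gives
$$D_n\le2\big(D(n_*)-D(n_*/2)\big)/n_*=o(\epsilon L).$$
Since $\sqrt{2/\pi}>1/2$, there is a $\bar q<1$ such that, for all $q\ge\bar q$,
$$u<0\quad(3\le n\le n_*),\qquad u_n\ge\epsilon L/5\quad(n\ge n_*). \tag{9}$$

Alongside $U$ we consider
$$V_{q_0}(s)=\sup_{q_0\le q<1}\ \inf_{n\ge3}f(n,q).$$
Note that $V_{q_0}(s)+2s$ is nonincreasing. We claim that, for each $q_0\ge\bar q$,
$$U(s)\sim V_{q_0}(s)\sim-\alpha\sqrt{8s/\pi}\qquad(s\downarrow0). \tag{10}$$
Fix a small $\delta>0$.

*Lower bound.* Choose $q$ with $\epsilon L=4(1+\delta)s$. For $n\le\epsilon^{-1/4}$ we have $I-\rho s\ge-ns=-o(\sqrt s)$. For larger $n$, (8) gives $I-\rho s\ge\delta ns/2$. For all $n\ge 1$, concavity gives
$$D(n)\le(1+2n\sqrt\epsilon)\,D(\epsilon^{-1/2})=D(\epsilon^{-1/2})+o(ns).$$
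Hence $\inf_{n\ge1}f\ge-(1+o(1))\alpha\sqrt{8(1+\delta)s/\pi}$.

*Upper bound.* If $\epsilon L\le4(1-\delta)s$, then $f\to-\infty$ as $n\to\infty$, by (8). For every other $q$ above some $q_\delta<1$, the choice $n=n_*/L$ gives
$$f\le u\le-(1-\delta)^2\alpha\sqrt{8s/\pi}.$$
On a fixed compact range of $q$, the infima are bounded above by a negative constant independent of $s$. For $V_{q_0}$ this follows from (9) at $n=3$. For $U$ it follows from $u_n(1,q)<0$, on taking $n$ slightly above $1$.

This proves (10), and with it Theorem 2. ∎

The last step also shows that compact ranges of $q$ do not affect the suprema when $s$ is small. Thus, for each $q_0\ge\bar q$,
$$U(s)\le V_{\bar q}(s)=V_{q_0}(s)\qquad\text{for all sufficiently small }s>0. \tag{11}$$

### 5.4. Existence of a saddle point

Choose $\alpha_0\ge1$ so large that, for $\alpha\ge\alpha_0$, the bound in (6) is at least $n_0$.

**Lemma 3.** *Suppose that either*

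*(i) $\alpha\ge\alpha_0$, $q_0=0$ and $0<s<\log2$, or*

*(ii) $\alpha>\alpha_{\rm GD}$, $q_0\ge\bar q$ is so close to $1$ that the bound in (6) is at least $n_0$ for $q\ge q_0$, and $s>0$ is small enough in terms of $\alpha$ and $q_0$.*

*Then there is a saddle point with $q>q_0$, $n\ge n_0$, $u_n=s$ and $f\ge V_{q_0}(s)$.*

*Proof.* First, $V_{q_0}(s)>-\infty$. In case (ii) this follows from (10). In case (i), take $q>0$ with $\epsilon\log2>s$. Then $\langle\log\Phi\rangle\to0$ as $n\to\infty$, so $f_n>0$ for large $n$, by (1) and (3).

Next, (1), (3) and Lemma 1(a) give
$$u_n\le\sqrt\epsilon\log2+\epsilon L/n\qquad(n\ge3). \tag{12}$$
Choose $q_1\in(q_0,1)$ such that $f_n\le-s/2$ whenever $q\ge q_1$ and $n\ge3$. Such $q$ contribute $-\infty$ to the suprema.

For large $n_1$, consider the rectangle $\mathcal R=[3,n_1]\times[q_0,q_1]$ and its corner $P_1=(n_1,q_1)$. A second corner $P_0$ is chosen as follows.

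* In case (i), $P_0=(n_1,0)$. Here $f(n,0)=\rho(R_0-s)$.
* In case (ii), $P_0=(3,q_0)$. We take $s$ so small that, on the side $q=q_0$, we have $f<V_{q_0}(s)$ for $n\le n_*$ and $f_n>0$ for $n\ge n_*$. This is possible by (9) and (10).

For large $n_1$, both $f(P_0)$ and $f(P_1)$ are less than $V_{q_0}(s)$.

Let $v$ be the infimum, over paths in $\mathcal R$ from $P_0$ to $P_1$, of the maximum of $f$ on the path. Every path meets every value of $q$ in $[q_0,q_1]$, so $v\ge V_{q_0}(s)$. The mountain pass theorem on a compact convex set [22] gives a point $P=(n,q)$ with
$$f(P)=v,\qquad\nabla f(P)\cdot(P'-P)\ge0\quad\text{for all }P'\in\mathcal R .$$
(Otherwise a vector field pointing into $\mathcal R$ would decrease $f$ near the level $v$, and its flow would push a nearly optimal path below $v$.) It remains to show that $P$ is not on the boundary.

If $q=q_1$, then $f_n<0$ forces $P=P_1$, which is impossible. If $q=q_0$, the same argument forces $P=P_0$ in case (i). In case (ii) we would have $n>n_*$ and $f_n>0$, which is also impossible. Hence $f_q(P)=0$. By (6), $n\ge n_0>3$, and therefore $f_n(P)\le0$.

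Finally, suppose that $n=n_1$ for arbitrarily large $n_1$. The equation $r=\alpha b$ and Lemma 1(a),(b) then force $q\to0$ and $\langle\lambda^2\rangle\to0$. Since $-\log\Phi\le C(\lambda+\lambda^2)$, equations (1) and (3) give $f_n\ge\log2-s-o(1)>0$. This is a contradiction, so $P$ is an interior critical point. ∎

### 5.5. Proof of Theorem 1

Let $0<s<\log2$. In case (i), put $\sigma=1$, $q_0=0$ and $V=V_0$.

In case (ii), put $V=V_{\bar q}$ and choose $\sigma>0$ with $U\le V$ on $(0,\sigma]$. Then choose $q_0$ as in Lemma 3 with $H(q_0)<\sigma$. Finally, take $s_0<\sigma$ so small that Lemma 3 and (11) apply for $s\le s_0$.

In both cases $U\le V$ on $(0,\sigma]$. Lemmas 2 and 3 provide an accessible saddle point $P$ with $u_n=s$, $H(q)<\sigma$ and $f(P)\ge V(s)$. The expectation in Proposition 2 thus has exponent at least $R_0+f(P)+s$.

Let $0<\delta<\sigma-s$. Divide the range of $N^{-1}\log Z$ into short intervals and apply Proposition 1 to each. The contribution of $Z>e^{N(s+\delta)}$ to the same expectation then has exponent at most
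$$R_0+\sup_{s'\ge s+\delta}\{U(s')+\min(s',\sigma)\}\le R_0+V(s)+s-\delta .$$
Here we used that $U$ and $V(s')+2s'$ are nonincreasing. This contribution is negligible, and consequently
$$\liminf_{N\to\infty}\frac1N\log\mathbb P\Big(\Big|\frac1N\log Z-s\Big|\le\delta\Big)\ge R_0-s+f(P)-2\delta\ge R(s)-2\delta .$$

By Proposition 1, the corresponding $\limsup$ is at most $R(s-\delta)$. By (12), the supremum in (2) can be restricted, locally in $s>0$, to a compact range of $q$. Hence $R$ is upper semicontinuous. Letting $\delta\to0$ proves the limit and shows that $f(P)=U(s)$, which is (5).

As $s\to0$, we may take $q_0$ arbitrarily close to $1$. Then $q\to1$, and $n\to\infty$ by (6).

At $s=0$, the claim follows from $\mathbb P(Z\ge1)\le2^{N-M}$ and $R(0+)=R(0)=R_0$. At $s=\log2$, equation (12) and $f(n,0)=\rho(R_0-s)$ give $R=-\infty$, so the upper bound suffices. ∎

## 6. Summary

We have determined the rate function of the entropy of the Ising perceptron in a regime where it differs from the Legendre transform of $\phi(n)$. It is obtained by optimizing the replica number separately at each overlap. The parametric formulas of the finite replica analysis remain exact beneath the hull, provided that subdominant saddle points are retained.

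The result is complete for $\alpha\ge\alpha_0$, but we have not computed $\alpha_0$. For $\alpha_{\rm GD}<\alpha<\alpha_0$ and $s>s_0(\alpha)$, only the upper bound is proved. We conjecture that (2) is exact there as well.

## Appendix A. Derivation of the upper bound

We may assume $s\le\log2$. Fix $a>R(s)$ and put $q_1=1-s^2/4$. For each $q\in[0,q_1]$, choose $n\ge1$ and $r'\ge0$ with
$$\phi_{\rm RS}(n,q,r')-ns<a .$$
By compactness, finitely many pairs $(n,r')$ suffice. In this appendix we set $r=(M/N)\,b(n,q)$, which is then bounded above and away from zero. Constants may depend on $\alpha,s,a$, and all estimates are uniform in $q$.

For $\ell\ge0$ define
$$\psi(\ell)=\sup_x\log\mathbb E\big[e^{-\ell(x+g)};\,x+g\ge0\big]=\sup_x\{\log\Phi(x)-\ell x\}-\frac{\ell^2}2 .$$
The first expression shows that $\psi$ is convex, continuous and nonincreasing, with $\psi(0)=0$. Put
$$T_q=\max_{\substack{m\in[-1,1]^N\\|m|^2=Nq}}\ \ \min_{\substack{\ell\in[0,\infty)^M\\|\ell|^2=N\epsilon r}}\Big\{H(m)+\frac{\ell\cdot Gm}{\sqrt\epsilon}+\sum_\mu\psi(\ell_\mu)\Big\}.$$

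We prove two statements. First, for all $K,\delta>0$ there is a deterministic set of $O(N)$ values $q\le q_1$ such that, for large $N$,
$$\mathbb P\Big(Z\ge e^{Ns},\ \max_qT_q<N(s-\delta)\Big)\le2e^{-KN}. \tag{A1}$$
Second,
$$\frac1N\log\mathbb Ee^{nT_q}\le\phi_{\rm RS}(n,q,r')+o(1). \tag{A2}$$
Proposition 1 follows from these by Markov's inequality, on letting $K\to\infty$, $\delta\to0$ and $a\downarrow R(s)$.

### A.1. Proof of (A1)

Suppose that $Z\ge e^{Ns}$. Among nonempty sets $A$ of solutions, with barycentres $m_A$, choose one that maximizes $\log|A|+|m_A|^2/\sqrt N$. Then $\log|A|\ge Ns-\sqrt N$.

If $A$ is split into parts $A_1,A_2$ of proportions $p_1,p_2$, maximality gives $|m_{A_i}|^2-|m_A|^2\le\sqrt N\log(1/p_i)$. Averaging yields
$$\sum_ip_i|m_{A_i}-m_A|^2\le\sqrt N .$$
Split $A$ according to the sign of $v\cdot(S-m_A)$. It follows that the average of $|v\cdot(S-m_A)|$ over $A$ is at most $|v|N^{1/4}$, for every vector $v$.

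Hence, for fixed $k\ge2$ and large $N$, at least half of the $k$-tuples from $A$ have all pairwise inner products within $N^{7/8}$ of $|m_A|^2$. Also $\log|A|\le H(m_A)$, so (1) gives $|m_A|^2/N\le1-s^2$.

For any tuple $S^1,\dots,S^k$ of weights, let $m$ be its mean, $q=|m|^2/N$ and $y=Gm/\sqrt\epsilon$. There are $O(N)$ possible values of $q$. Call the tuple *regular* if $1/(2k)\le q\le q_1$ and its pairwise inner products differ by at most $2N^{7/8}$. We have found at least $|A|^k/2$ regular tuples of solutions.

For a fixed regular tuple, the covariance of $((GS^i)_\mu)_{i\le k}$ is within $o(1)$ of the exchangeable covariance with unit diagonal and the same $q$. Its eigenvalues are $kq$ and $k\epsilon/(k-1)$, which are bounded below. Choose $C_K$ with $\mathbb P(\|G\|>C_K)\le e^{-KN}$. On $\{\|G\|\le C_K\}$, the two Gaussian densities of $(GS^i)_{i\le k}$ differ by a factor $e^{o(N)}$.

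Under the exchangeable law, $(GS^i)_\mu/\sqrt\epsilon=y_\mu+w^i_\mu$. The $w^i_\mu$ are standard Gaussians with correlations $-1/(k-1)$ within each row, and they are independent of $y$. Let
$$p_k(x)=\mathbb P(x+w^i\ge0\text{ for all }i),\qquad Y=\sum\frac{e^{-kH(m)}}{\prod_\mu p_k(y_\mu)},$$
where the sum runs over regular tuples of solutions. There are at most $(k+1)^N$ means, and at most $e^{kH(m)}$ tuples have mean $m$. Therefore
$$\mathbb E[Y;\|G\|\le C_K]\le(k+1)^Ne^{o(N)} .$$
Outside an event of probability $2e^{-KN}$, we thus have $Y\le(k+1)^Ne^{(K+1)N}$. The smallest term of $Y$ then yields an $m$ with $y\ge0$ and
$$k\log|A|\le kH(m)+\sum_\mu\log p_k(y_\mu)+N\big(K+2+\log(k+1)\big). \tag{A3}$$

To bound $p_k$, take $g$ independent of the $w^i$. The variables $g^i=\sqrt{1-1/k}\,w^i+g/\sqrt k$ are independent standard Gaussians. If $x\ge0$, $g\in[0,1]$ and all $x+w^i\ge0$, then all $x+g^i\ge0$ and $\sum_ig^i\le\sqrt k$. Consequently, for every $\ell\ge0$,
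$$\tfrac13p_k(x)\le e^{\ell\sqrt k}\,\mathbb E[e^{-\ell g};x+g\ge0]^k\le\exp\big\{\ell\sqrt k+k(\ell x+\psi(\ell))\big\}.$$
Insert this into (A3), using $\sum_\mu\ell_\mu\le CN$ for the vectors $\ell$ in the definition of $T_q$. For large $k$ we obtain $T_q\ge N(s-\delta)$. This proves (A1).

### A.2. Proof of (A2)

Gordon's inequality [18] states the following. For compact index sets, continuous $F$, and independent standard Gaussian $X,g,\xi,z$, the variable
$$\max_m\min_\ell\{\ell\cdot Xm+|\ell||m|g+F(m,\ell)\}$$
is stochastically dominated by
$$\max_m\min_\ell\{|\ell|\,\xi\cdot m+|m|\,z\cdot\ell+F(m,\ell)\}.$$
In our case both norms are fixed, so
$$e^{Nn^2qr/2}\,\mathbb Ee^{nT_q}\le\mathbb Ee^{nT'}\,\mathbb Ee^{nT''}. \tag{A4}$$
Here, with the same ranges of $m$ and $\ell$ as before and with $y=\sqrt{q/\epsilon}\,z$,
$$T'=\max_m\{H(m)+\sqrt r\,\xi\cdot m\},\qquad T''=\min_\ell\Big\{\ell\cdot y+\sum_\mu\psi(\ell_\mu)\Big\}.$$

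**The weight term.** Let
$$\Lambda_\gamma(h)=\max_{|m|\le1}\{H(m)+hm-\gamma m^2/2\},$$
so that $\Lambda_0=\log2\cosh$. For every real $\gamma$,
$$T'\le\sum_i\Lambda_\gamma(\sqrt r\xi_i)+N\gamma q/2 .$$
In terms of the maximizer $m$, for $h\ne0$,
$$\Lambda_\gamma'=m,\qquad\partial_\gamma\Lambda_\gamma=-\frac{m^2}2,\qquad\Lambda_\gamma''=\frac{1-m^2}{1+\gamma(1-m^2)} .$$
When $\gamma<-1$, the second derivative also has a positive atom at $h=0$.

Now let $\gamma=\rho(x-r')$ vary with the variance $x$. The heat equation gives
$$\frac d{dx}\log\mathbb Ee^{n\Lambda_\gamma(\sqrt xg)}=\frac n2\,\frac{\mathbb E[(m^2+\Lambda_\gamma'')e^{n\Lambda_\gamma}]}{\mathbb Ee^{n\Lambda_\gamma}} .$$
This is at most $n/2$ for $x\ge r'$, and at least $n/2$ for $x\le r'$. Integrating from $r'$ to $r$ gives, in either case,
$$\frac1N\log\mathbb Ee^{nT'}\le\log\mathbb E(2\cosh\sqrt{r'}g)^n+\frac{n^2q+n\epsilon}2\,(r-r'). \tag{A5}$$

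**The pattern term.** A point $\ell\ge0$ of the ball $|\ell|^2\le N\epsilon r$ can be moved to the sphere by increasing the coordinate with the smallest $|y_\mu|$. Since $\psi$ is nonincreasing, this costs at most $C|y|$. Convex duality on the ball therefore gives
$$T''\le C|y|+\sup_{\chi\ge0}\Big\{\sum_\mu J_\chi(y_\mu)-\frac{N\chi\epsilon r}2\Big\},\qquad J_\chi(x)=\inf_{\ell\ge0}\Big\{\ell x+\psi(\ell)+\frac{\chi\ell^2}2\Big\}.$$

The function $J$ is nonpositive, nondecreasing in $\chi$, and jointly concave in $(\chi,x)$. By Prékopa's theorem that marginals of log-concave functions are log-concave [21], the function $\beta(\chi)=\log\mathbb Ee^{nJ_\chi(y_1)}$ is concave.

The choice $\ell=\lambda(x)$ gives $J_\chi\le\log\Phi+(\chi-1)\lambda^2/2$, with equality at $\chi=1$. This identifies the tangent of $\beta$ at $1$, so
$$\beta(\chi)\le\beta(1)+\tfrac n2(\chi-1)\langle\lambda^2\rangle .$$
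Our choice of $r$ means that $M\langle\lambda^2\rangle=N\epsilon r$. Hence $M\beta(\chi)-Nn\chi\epsilon r/2$ is largest at $\chi=1$.

Round $\chi$ up to a multiple of $1/N$, at a cost $O(1)$, and bound the exponential of the supremum by a sum. The terms with $\chi>N$ are superexponentially small because $J\le0$. So is the contribution of $|y|>N^{2/3}$, because $T''\le C\sqrt N|y|$. Thus
$$\frac1N\log\mathbb Ee^{nT''}\le\alpha\log\mathbb E\,\Phi\big(\sqrt{q/\epsilon}\,g\big)^n-\frac{n\epsilon r}2+o(1). \tag{A6}$$

When (A4)–(A6) are combined, all terms containing $r$ cancel. What remains is (A2). ∎

## Appendix B. Derivation of the lower bound

Let $\mathbb P_1$ be the law of $X$ conditioned on $G\mathbf 1\ge0$. Fix a small $\eta>0$. Let $Z'$ count the weights $S$ such that $S\cdot\mathbf 1\ge(q-\eta)N$ and $GS$ has at most $\eta N$ negative coordinates. We first prove that, for large $N$,
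$$\mathbb E_1\big[Z';\ Z'\ge\tfrac12e^{N(s-\eta)}\big]\ge e^{N(f+s-2\eta)}. \tag{B1}$$

### B.1. A product law

Extend the processes of section 3.2 by two variables. Given the weight process, let $S=\pm1$ have mean $\tanh h_r$. Given the pattern process, let $W_1$ be $W_q+\sqrt\epsilon\,g$ conditioned to be positive.

Fix $k$. Let $\Delta t_j$ and $\Delta\tau_i$ be the increments in (4), with $\Delta t_0=q^2$. For $1\le i,j\le k$ put
$$\xi^i=\frac{B_{\tau_i}-B_{\tau_{i-1}}}{\sqrt{\Delta\tau_i}},\qquad z^j=\frac{W_{t_j}-W_{t_{j-1}}}{\sqrt{\Delta t_j}},\qquad w=\frac{W_1-W_{t_k}}{\sqrt{1-t_k}} .$$
Let $\mathbb Q$ be the law of $N$ independent copies of $(\xi,S)$ and $M$ independent copies of $(z,w)$, where $z=(z^0,\dots,z^k)$. The scalar symbols now also denote the corresponding vectors.

Apply the Gram–Schmidt procedure to $m_{\tau_0},\dots,m_{\tau_k}$ to obtain $e_0,\dots,e_k\in\mathbb R^N$. Apply it to $\hat m_{t_0},\dots,\hat m_{t_{k-1}}$ to obtain $\hat e_1,\dots,\hat e_k\in\mathbb R^M$. In case of linear dependence, continue with any orthonormal choice. Then $e_0=\mathbf 1/\sqrt N$, the vector $e_j$ depends only on $\xi^1,\dots,\xi^j$, and $\hat e_i$ depends only on $z^0,\dots,z^{i-1}$. Define
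$$g_{ij}=e_j\cdot\xi^i\quad(j<i),\qquad g_{ij}=\hat e_i\cdot z^j\quad(j\ge i).$$

For the scalar variables, Gaussian integration by parts gives
$$\mathbb E[\xi^i\mid\text{past}]=\rho\sqrt{\Delta\tau_i}\,m_{\tau_{i-1}},\qquad\mathbb E[\xi^iS]=(\epsilon+\rho q)\sqrt{\Delta\tau_i},$$
$$\mathbb E[z^j\mid\text{past}]=\rho\sqrt{\Delta t_j}\,\hat m_{t_{j-1}},\qquad\mathbb E[W_1-W_t\mid W_t]=(\epsilon+\rho(q-t))\,\hat m_t .$$
Martingale increments are orthogonal, and their variances are given by (4). The law of large numbers under $\mathbb Q$ therefore gives, with errors $o(\sqrt N)$,
$$\begin{aligned}e_j\cdot S&\simeq\sqrt{N\Delta t_j},& \xi^i\cdot S/\sqrt N&\simeq(\epsilon+\rho q)\sqrt{N\Delta\tau_i},\\ g_{ij}&\simeq\rho\sqrt{N\Delta\tau_i\Delta t_j},\quad& \hat e_i\cdot(W_1-W_{t_j})&\simeq(\epsilon+\rho(q-t_j))\sqrt{N\Delta\tau_i}.\end{aligned} \tag{B2}$$
The last relation is for $j\ge i-1$.

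Let $\mathcal L$ be an event with $\mathbb Q(\mathcal L)\to1$ on which (B2) holds. We also require on $\mathcal L$ the laws of large numbers for the norms of the vectors, for the empirical distribution of $W_1$, and for the log-likelihood ratios used in B.3.

### B.2. Coupling with the patterns

Under $\mathbb P_1$, draw the $g_{ij}$ as standard Gaussians independent of $X$. Put $z^0=Xe_0$, and construct $\xi^1,z^1,\xi^2,z^2,\dots$ in this order:

* $\xi^i$ is $X^{\mathsf T}\hat e_i$, with its components along $e_j$, $j<i$, replaced by $g_{ij}$.
* $z^j$ is $Xe_j$, with its components along $\hat e_i$, $i\le j$, replaced by $g_{ij}$.

Each step reveals one row or column of the unexplored Gaussian block of $X$. Hence $z^0$ has independent half-Gaussian entries, and the other vectors are independent standard Gaussians.

Let $\Pi$ be the projection onto the orthogonal complement of the $\hat e_i$. For a fixed weight $S$, let $S^\perp$ be its component orthogonal to the $e_j$. Given $(z,\xi)$, the vector $XS$ is represented by
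$$\hat e_i\cdot XS=\xi^i\cdot S+\sum_{j<i}(e_j\cdot S)(\hat e_i\cdot z^j-g_{ij}),\qquad \Pi XS=\Pi\Big(\sum_{j}(e_j\cdot S)z^j+|S^\perp|\,w\Big),$$
where $w$ is an independent standard Gaussian vector. This representation depends on $w$ only through $\Pi w$.

Suppose that $(z,\xi,S,w)\in\mathcal L$. Since $\sum_{j<i}\sqrt{\Delta t_j}\,z^j=W_{t_{i-1}}$, substitution of (B2) gives
$$\hat e_i\cdot GS\simeq\hat e_i\cdot W_{t_{i-1}}+(\epsilon+\rho q-\rho t_{i-1})\sqrt{N\Delta\tau_i}\simeq\hat e_i\cdot W_1,\qquad\Pi GS\simeq\Pi W_1 .$$
Thus $|GS-W_1|=o(\sqrt N)$. The limiting distribution of the entries of $W_1$ is carried by $(0,\infty)$, and $S\cdot\mathbf 1=qN+o(N)$. So $S$ is counted by $Z'$.

### B.3. Counting

The relative entropies of the two reweighted processes, with respect to their original laws, are
$$K_1=\rho\langle\log2\cosh h\rangle-\log\Big(\tfrac12e^{-r/2}\,\mathbb E(2\cosh\sqrt rg)^n\Big),\qquad K_2=\rho\langle\log\Phi\rangle+D .$$
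Using $\log2\cosh h=H(m)+hm$ and (3), we find
$$K_1+\alpha K_2=-f+\tfrac12\rho^2qr. \tag{B3}$$

Let $\mathcal T$ be the set of $(z,\xi)$ for which $\mathbb Q(\mathcal L\mid z,\xi)\ge1/2$. Then $\mathbb Q(\mathcal T)\to1$. Passing from the processes to $(z,\xi)$ cannot increase relative entropy, so a change of measure gives
$$\mathbb P_1(\mathcal T)\ge e^{-N(K_1+\alpha K_2)-o(N)}. \tag{B4}$$

Below, $o(1)$ refers to $N\to\infty$ followed by $k\to\infty$. By accessibility, $t_k\to q$ and $\tau_k\to r$.

The conditional entropy of the scalar $S$ given $\xi$ is at least $\langle H(m)\rangle$. The relative entropy of the scalar variables $(z,w)$ is at most $K_2-\langle\log\Phi\rangle$. That of $z$ alone tends to $K_2$, by martingale convergence. A second change of measure therefore gives, on $\mathcal T$,
$$\sum_S\mathbb P_w\big((z,\xi,S,w)\in\mathcal L\big)\ge\exp N\big\{\langle H(m)\rangle+\alpha\langle\log\Phi\rangle-o(1)\big\},$$
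where $w$ is standard Gaussian under $\mathbb P_w$.

By (B2), the event $\mathcal L$ requires $|(1-\Pi)w|^2\ge N(r\epsilon-o(1))$. This has probability $e^{-N(r\epsilon/2-o(1))}$, and it is independent of whether $S$ is counted by $Z'$. Dividing by this probability and using (3), we obtain for large $k$
$$\mathbb E_1[Z'\mid z,\xi]\ge e^{N(s-\eta)}\qquad\text{on }\mathcal T .$$
Values $Z'<\frac12e^{N(s-\eta)}$ account for at most half of this bound.

Similarly, $\mathcal T$ requires $\sum g_{ij}^2\ge N(\rho^2qr-o(1))$. This event is independent of $X$, and hence of $Z'$. Therefore
$$\mathbb E_1\big[Z';Z'\ge\tfrac12e^{N(s-\eta)}\big]\;e^{-N(\rho^2qr/2-o(1))}\ge\tfrac12e^{N(s-\eta)}\,\mathbb P_1(\mathcal T).$$
Together with (B3) and (B4), this proves (B1).

### B.4. Removal of the violated constraints

Return to the unconditioned law. For $c\in\{\pm1\}^M$, let $Z_c$ count the weights with $\operatorname{sign}(GS)=c$. Each $Z_c$ is distributed as $Z$. Let $\Omega$ be the size of a Hamming ball of radius $\eta N$ in $\{\pm1\}^M$, and let $c^*$ maximize $Z_{c'}$ over the ball around $c$.

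For each weight $S^0$, let $Z'(S^0)$ count the $S$ with $S\cdot S^0\ge(q-\eta)N$ whose outputs differ from $c=\operatorname{sign}(GS^0)$ in at most $\eta N$ places. By symmetry, $Z'(S^0)$ has the law of $Z'$ under $\mathbb P_1$. For small $\eta$ we have $H(q-\eta)<\sigma$, so
$$Z'(S^0)\le\Omega\min(Z_{c^*},e^{N\sigma}).$$

Now sum over $S^0$. We have $Z_c\le Z_{c^*}$, and each $c^*$ arises from at most $\Omega$ vectors $c$. Hence
$$2^N\,\mathbb E_1\big[Z';Z'\ge\tfrac12e^{N(s-\eta)}\big]\le2^M\Omega^2\,\mathbb E\Big[Z\min(Z,e^{N\sigma});\ Z\ge\frac{e^{N(s-\eta)}}{2\Omega}\Big].$$
Since $N^{-1}\log\Omega\to0$ as $\eta\to0$, Proposition 2 follows from (B1). ∎

## Appendix C. Proof of Lemma 1

**(a)** The lower bound on $r$ follows from $q\le\langle hm\rangle=r(\epsilon+nq)$. For the upper bound, Hölder's inequality gives
$$\epsilon=\frac{\mathbb E\cosh^{n-2}\sqrt rg}{\mathbb E\cosh^n\sqrt rg}\le(\mathbb E\cosh^n\sqrt rg)^{-2/n}\le4e^{-nr}.$$
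Next, $I\to0$ as $q\to1$. Indeed, $I\ge0$, and in the minimum defining $I$ we may fix $r$, let $q\to1$, and then let $r\to\infty$. Thus
$$I=\frac{n\rho}2\int_q^1r\,dq\le \frac{n\epsilon(L+1)}2 .$$

**(b)** Put $\theta=\epsilon/q$. Integration by parts gives $\langle F'\rangle=\langle F(\theta y-n\lambda)\rangle$. Take $F=1$ and $F=\lambda$, and use $\lambda'=-\lambda(y+\lambda)$. This yields
$$n\langle\lambda\rangle=\theta\langle y\rangle,\qquad\rho q\langle\lambda^2\rangle=\langle y\lambda\rangle. \tag{C1}$$

*Lower bound.* Since $\langle y\rangle$ increases with $n$, the quantity $n\langle\lambda\rangle$ is at least its value $\sqrt{2\epsilon/\pi}$ at $n=1$. Hence $b_0\ge2/(\pi n^2)$. Put $x_*=2\sqrt{\epsilon\log n}/q$. If $x_*>1$, then $\epsilon\log n\ge1/16$ and we are done.

If $x_*\le1$, let $p(x)=\mathbb E\,\Phi(qx/\sqrt\epsilon+\sqrt q\,g)^\rho$. The reweighted density of $z^0$ is proportional to $\Phi'p$ on $[0,\infty)$, and $(\log p)'(z^0)=\rho q\,\hat m_{q^2}$. We have $p(0)\le\mathbb E\Phi(g)^2=1/3$. Jensen's inequality gives $p(x_*)\ge\Phi(\sqrt{2\log n})^\rho\ge1/2$. By the Cauchy–Schwarz inequality,
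$$\rho^2q^2b_0\ge4\Phi'(1)\int_0^{x_*}\big((\sqrt p)'\big)^2dx\ge c/x_*,$$
which proves the lower bound.

*Upper bounds.* The negative logarithm of the density of $y$ has second derivative at least $\theta$. Its mode $y_0$ solves $n\lambda(y_0)=\theta y_0$, so $y_0\le C\sqrt{\log n}$ when $\epsilon\ge n^{-10}$. Thus $\langle y\rangle\le y_0+\theta^{-1/2}$, and (C1) gives
$$n\langle\lambda\rangle\le C\sqrt{\epsilon\log n}/q .$$
Split the averages at $y=C\sqrt{\log n}$, and use $0<y+\lambda\le1+\max(y,0)$. This gives
$$\langle y\lambda\rangle\le C\sqrt{\log n}\,\langle\lambda\rangle+n^{-100},\qquad\langle\lambda'^2\rangle\le C\langle\lambda^2\rangle\log n+n^{-100}.$$
The bound on $b$ follows from (C1). In the second inequality, the remainder is absorbed by the lower bound on $b$.

**(c)** The density of $h$ is proportional to $e^{F(h^2)}$, where $F(x)=n\log\cosh\sqrt x-x/(2r)$. The expansion
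$$\frac d{dx}\log\cosh\sqrt x=\sum_{j\ge0}\frac1{x+\pi^2(j+1/2)^2}$$
shows that $F''\le-n(x+\pi^2/4)^{-2}$. The maximizer $x_0$ of $F$ on $[0,\infty)$ satisfies $x_0\le(nr)^2\le C\log^2n$. By concavity,
$$F(x)\le F(x_0)-\frac{c\,n^{2/3}|x-x_0|}{\log^4n}\qquad\text{for }|x-x_0|\ge n^{-1/3}.$$

The second derivative of $F(h^2)$ in $h$ is at least $-1/r$. The normalizing constant is therefore at least $\sqrt r\,e^{F(x_0)}$, and $r\ge1/(2n)$ by (a). Hence $|h^2-x_0|\le n^{-1/3}$ outside an event of probability at most $e^{-n^{1/4}}$.

Off this event, $\cosh^{-2}h=(1+O(n^{-1/3}))\cosh^{-2}\sqrt{x_0}$, because $\log\cosh\sqrt x$ is Lipschitz. Since $\langle\cosh^{-2}h\rangle=\epsilon\ge n^{-10}$, the claim follows.

**(d)** We have
$$D\ge D(2,q)=-\log(1-\pi^{-1}\arccos q)\ge c\sqrt\epsilon .$$
If $\zeta$ has distribution function $\Phi^n$, then
$$e^{-D}=2\,\mathbb E\,\Phi(-\sqrt\theta\,\zeta)=1-\sqrt{2\theta/\pi}\;\mathbb E\zeta+O(\theta\,\mathbb E\zeta^2).$$
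As $n\to\infty$, $\zeta/\sqrt{2\log n}\to1$ in $L^2$. This gives the stated asymptotics. ∎

## References

[1] T. Obuchi and Y. Kabashima, Weight space structure and analysis using a finite replica number in the Ising perceptron, arXiv:0910.2281.

[2] G. Parisi and T. Rizzo, Large deviations in the free-energy of mean-field spin-glasses, arXiv:0706.1180.

[3] M. Talagrand, Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis, *J. Stat. Phys.* **126** (2007) 837.

[4] H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine and J.-C. Mourrat, One-sided large deviations for the ground-state energy of spin glasses, arXiv:2603.06368.

[5] J. Boursier, Large deviations for the maximum of the generalized TAP free energy, arXiv:2607.29330.

[6] G. Györgyi, *Phys. Rev. A* **41** (1990) 7097.

[7] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, arXiv:1708.03395.

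[8] M. Weigt and A. Engel, Multifractality and percolation in the coupling space of perceptrons, arXiv:cond-mat/9608092.

[9] W. Krauth and M. Mézard, *J. Physique* **50** (1989) 3057.

[10] J. Ding and N. Sun, Capacity lower bound for the Ising perceptron, *Probab. Theory Relat. Fields* **193** (2025) 627.

[11] B. Huang, Capacity threshold for the Ising perceptron, *Proc. FOCS* (2024) 1126.

[12] Y. Shmalo, The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions, arXiv:2607.11010.

[13] OpenAI, The free energy of the Ising random perceptron, preprint (2026), github.com/openai/math.

[14] S. Gong and S. Li, Strong freezing in binary perceptron models, arXiv:2610.06275.

[15] H. Touchette, The large deviation approach to statistical mechanics, *Phys. Rep.* **478** (2009) 1.

[16] M. Mézard, *J. Phys. A* **22** (1989) 2181.

[17] E. Subag, Free energy landscapes in spherical spin glasses, arXiv:1804.10576; W.-K. Chen, D. Panchenko and E. Subag, The generalized TAP free energy, arXiv:1812.05066.

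[18] Y. Gordon, *Israel J. Math.* **50** (1985) 265. For the form used here, see C. Thrampoulidis, S. Oymak and B. Hassibi, The Gaussian min-max theorem in the presence of convexity, arXiv:1408.4837.

[19] M. Stojnic, Discrete perceptrons, arXiv:1306.4375.

[20] E. Bolthausen, *Commun. Math. Phys.* **325** (2014) 333; A Morita type proof of the replica-symmetric formula for SK, arXiv:1809.07972.

[21] A. Prékopa, *Acta Sci. Math. (Szeged)* **34** (1973) 335; H. J. Brascamp and E. H. Lieb, *J. Funct. Anal.* **22** (1976) 366.

[22] M. Struwe, *Variational Methods*, 4th edn (Springer, 2008), chapter II.
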